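# Learning from Slowly Changing Processes Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data used for prediction often change over time, and the change may depend on what has already been observed. For independent examples, the VC dimension determines how well a good classifier can be tracked. We ask whether this remains true for arbitrary processes, assuming only that the conditional risk of each hypothesis moves by at most $\Delta$ per round. For halfspaces and for extremal classes of VC dimension $d$, we give a learner with limiting excess risk $O((d\Delta)^{1/3}+d\sqrt\Delta)$. The first term is the optimal rate for independent data, and the second is unavoidable for extremal classes. For general classes the answer is negative. We construct a class of VC dimension at most $4$ on which no learner beats random guessing, even if the risks of any further VC class must also change slowly. It follows that classes of VC dimension $4$ cannot all be embedded in extremal classes of bounded dimension.

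## 1. Introduction

Many streams of labeled data evolve in response to their own past. Purchases alter later demand, and links formed in a network attract further links. The examples in such a stream are neither independent nor identically distributed, and the influence of an early example need not fade. One may still hope to learn, provided that the quality of each candidate classifier changes only a little from round to round. We study when this suffices, and what the dependence costs.

**Related work.** Learning from a slowly changing distribution goes back to Bartlett (1992). With independent examples and drift $\Delta$ in total variation, the optimal excess risk for VC dimension $d$ has order $(d\Delta)^{1/3}$ (Barve and Long, 1997; Long, 1999). Total variation also counts changes that no hypothesis can notice, so Mohri and Muñoz Medina (2012) replaced it by the *discrepancy*, the largest change in the risk of a hypothesis. The rate stays the same (Mazzetto and Upfal, 2023). Hanneke and Yang (2019) relax independence to mixing. Recent work refines the measure of drift (Brock and Nagler, 2026) or addresses computation (Ma et al., 2026).

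The closest works are those of Kuznetsov and Mohri (2015) and Zimin and Lampert (2017). They allow arbitrary dependence and, like us, use the discrepancy between conditional laws. Their bounds rest on uniform martingale laws of large numbers (Rakhlin et al., 2015). For binary classes they require finite Littlestone dimension, and so say nothing about linear classifiers. Without a restriction on the drift, that requirement is necessary (Dawid and Tewari, 2022). Other work assumes generalized smoothness (Blanchard et al., 2026) or a bounded number of changes (Aberlé et al., 2026), neither of which follows from slow drift. To our knowledge, it was open whether finite VC dimension suffices under slow drift alone, even for halfspaces.

Our results also bear on sample compression. Compression schemes of size $d$ exist for maximum classes (Floyd and Warmuth, 1995) and for extremal classes (Moran and Warmuth, 2016). This raised the question of embedding arbitrary classes in extremal ones with little increase in dimension. Chase et al. (2024) showed that an exponential increase can be necessary. We know of no earlier result that excludes every bound.

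**Our contributions.** We prove three theorems.

1. Halfspaces and extremal classes can be tracked under arbitrary dependence. For small $\Delta$ the rate matches the independent case up to a constant factor, although minimizing empirical risk over a window can fail.
2. Dependence has a price for extremal classes. Their worst-case sample complexity is $\Theta(d/\epsilon^2+d^2/\epsilon)$, and the largest tolerable drift is $\Theta(\min\{\epsilon^3/d,\epsilon^2/d^2\})$.
3. Finite VC dimension is not sufficient in general, and measuring the drift with a larger VC class does not help.

The first and third theorems together rule out bounded extremal embeddings.

### 1.1 Organization of the paper

Section 2 defines the problem, and Section 3 presents the learner and the results. Appendix A contains the proofs of the theorems.

## 2. Formal problem setting

Let $Z_t=(X_t,Y_t)$, $t\ge1$, be a process with values in $\mathcal X\times\{0,1\}$, where $\mathcal X$ is countable or Euclidean. Let $P_t$ be the conditional law of $Z_t$ given $Z_1,\dots,Z_{t-1}$. For a classifier $h$, write $L_P(h)=P(h(X)\ne Y)$ and $L_t=L_{P_t}$. We identify a classifier with the set on which it equals $1$. The letters $c,C$ denote positive absolute constants whose values may change.

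**Definition 1 (Slow process).** For a class $\mathcal F$ of classifiers, the process is *$(\mathcal F,\Delta)$-slow* if, almost surely and for every $t$,
$$\sup_{f\in\mathcal F}|L_{t+1}(f)-L_t(f)|\le\Delta .$$

**Problem statement:** A learner sees $Z_1,\dots,Z_n$ and outputs an arbitrary, possibly randomized, classifier $\hat h$. We study the minimax excess risk
$$\mathcal E_n(\mathcal H,\mathcal F,\Delta)=\inf_{\text{learners}}\ \sup_{(\mathcal F,\Delta)\text{-slow processes}}\mathbb E\Big[L_{n+1}(\hat h)-\inf_{h\in\mathcal H}L_{n+1}(h)\Big].$$
The usual discrepancy corresponds to $\mathcal F=\mathcal H$, and in that case we write $\mathcal E_n(\mathcal H,\Delta)$. Enlarging $\mathcal F$ strengthens the assumption. Random guessing shows that $\mathcal E_n\le1/2$.

Our positive result covers two kinds of classes. The first is the class of *halfspaces* $h_\theta(x)=\mathbf 1[\langle\theta,x\rangle>0]$ on the points of $\mathbb R^d$ whose last coordinate is $1$. Its VC dimension is $d$. The second is defined next.

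**Definition 2 (Extremal class).** Let $\mathcal H$ be a class on a finite domain. A concept $h$ *lies in a cube with support $S$* if every modification of $h$ on $S$ belongs to $\mathcal H$. The class is *extremal* (also called ample or lopsided) if every shattered set supports a cube.

Maximum classes, which meet Sauer's bound with equality, are extremal. We use the following known facts (Bandelt et al., 2006; Moran and Warmuth, 2016).

- **(E1)** The restriction of an extremal class to a subset of its domain is extremal.
- **(E2)** If $\mathcal H$ is extremal, then so is the class of functions on $\mathcal X\setminus S$ all of whose extensions to $\mathcal X$ lie in $\mathcal H$.
- **(E3)** Any two concepts of an extremal class are joined by a path in the class that changes one point at each step.

**Example 1.** Empirical risk minimization fails for the thresholds $\mathbf 1[x>\theta]$, even when $\Delta=0$. Maintain an interval, initially $(1,2)$. With probability $0.1$, emit the example $(0,1)$. Otherwise emit the midpoint of the interval with a fair random label, and keep the half whose thresholds agree with that label.

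In every round, each $h$ has risk $0.45+0.1\cdot\mathbf 1[h(0)=0]$. On a long window, thresholds in the final interval have empirical error near $0.1$, while those with $h(0)=1$ have empirical error near $0.45$. With high probability, the minimizer therefore has excess risk $0.1$.

## 3. Main results

Example 1 shows that a window cannot be treated as an independent sample for all hypotheses at once. It can be so treated for a short list fixed before the window begins. The difficulty is to extract from earlier, equally dependent data a list that contains a good classifier.

To do so, we imagine moving the best hypothesis toward a fixed default. If its risk rises along the way, then slowness forces an upcoming example to land on a point that the decision boundary has swept past. We pin the boundary to that point and repeat with one degree of freedom fewer. This adapts the passage to a vertex in linear programming, and the compression of maximum classes by Floyd and Warmuth (1995).

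**Definition 3 (Addresses).** An *address* is a sequence $\alpha=((x_1,b_1),\dots,(x_i,b_i))$ of points and bits. Each *valid* address has a nonempty class $\mathcal H_\alpha$, from which we fix a *representative* $r_\alpha$.

- *Extremal classes.* The address is valid if the $x_j$ are distinct and $S=\{x_1,\dots,x_i\}$ supports a cube. The class $\mathcal H_\alpha$ consists of the concepts that lie in a cube with support $S$ and satisfy $h(x_j)=b_j$ for all $j$.
- *Halfspaces.* The address is valid if the $x_j$ are linearly independent. Let $W$ be their span, and let $e_j$ be $2b_j-1$ times the component of $x_j$ orthogonal to $x_1,\dots,x_{j-1}$. Let $\operatorname{lex}(v_1,\dots,v_r)$ label $x$ by $1$ when the first nonzero $\langle v_j,x\rangle$ is positive. Then
$$\mathcal H_\alpha=\{\operatorname{lex}(v_1,\dots,v_r,e_i,\dots,e_1):\ v_1,\dots,v_r\text{ span }W^\perp\}.$$

Valid addresses have length at most $d$. For extremal classes, $\mathcal H_\emptyset=\mathcal H$.

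For halfspaces, $\mathcal H\subseteq\mathcal H_\emptyset$, since ties can be broken by the negative of the last coordinate vector. Moreover, $\operatorname{lex}(v_1,v_2,\dots)$ is the pointwise limit of $h_{v_1+\eta v_2+\eta^2v_3+\cdots}$ as $\eta\downarrow0$. Hence $\mathcal H_\emptyset$ has VC dimension $d$, and by dominated convergence an $(\mathcal H,\Delta)$-slow process is $(\mathcal H_\emptyset,\Delta)$-slow.

> **Algorithm:** Pin-and-Eliminate$(w)$, for $w\ge64d$.
>
> Input: the last $w$ examples, in order. Output: a classifier $\hat h$.
>
> 1. Cut the first $dk$ examples into $d$ consecutive batches of length $k=\lfloor w/(2d)\rfloor$. Let $\mathcal G$ consist of the $r_\alpha$ for all valid addresses whose $j$th point occurs in batch $j$, for every $j$.
> 2. Put $I=\lceil\log_2\log_2(w/d)\rceil$. For $i=I,I-1,\dots,0$:
>    - Read the next $n_i=\lfloor w/2^{i+2}\rfloor$ examples, and put $\rho_i=2^{1-2^i}$.
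>    - Choose a maximal set of centers in $\mathcal G$ that pairwise disagree on more than a fraction $\rho_i$ of these examples. Assign each member of $\mathcal G$ to a center within distance $\rho_i$.
>    - From each group, keep only one member, with the fewest errors on these examples.
> 3. Output the single remaining classifier.

Our bounds are expressed through
$$\Psi(d,n,\Delta)=\min\Big\{1,\ \sqrt{d/n}+(d\Delta)^{1/3}+d^2/n+d\sqrt\Delta\Big\},$$
where $d,n\ge1$ and $0<\Delta\le1$.

**Theorem 1 (Tracking under arbitrary dependence).** Let $\mathcal H$ be the class of halfspaces in $\mathbb R^d$, or an extremal class of VC dimension at most $d$. Then
$$\mathcal E_n(\mathcal H,\Delta)\le C\,\Psi(d,n,\Delta).$$

**Theorem 2 (Optimality).**

(i) Every class of VC dimension $d$ satisfies $\mathcal E_n(\mathcal H,\Delta)\ge c\min\{1,\sqrt{d/n}+(d\Delta)^{1/3}\}$.

(ii) For all $d,n,\Delta$, some extremal class of VC dimension at most $d$ satisfies $\mathcal E_n(\mathcal H,\Delta)\ge c\,\Psi(d,n,\Delta)$.

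Part (i) is the classical bound for independent data. It shows that the limiting rate for halfspaces is $\Theta((d\Delta)^{1/3})$ when $\Delta\le d^{-4}$. Part (ii) shows that the two additional terms are a real cost of dependence. Both of our new lower bounds grow out of the next example.

**Example 2.** Let $\mathcal T$ be the tree of nonempty words of length at most $n+1$ over $[m]$, and let $\mathcal T_u$ be the set of strict descendants of $u$. For $a\in\{0,1\}^{\mathcal T}$, define the point
$$a[u]=(u,\ a|_{\mathcal T\setminus\mathcal T_u}).$$
Let $\bar a[u]$ be the same point with the bit at $u$ flipped, and put $h_a=\{a[u]:u\in\mathcal T\}$.

For $b\ne a$, the nodes with $b[u]=a[u]$ form a path from the top of the tree. Three shattered points would therefore lie on one path, and the highest could not be omitted alone. So the class $\{h_a\}$ has VC dimension at most $2$.

For a word $\sigma$, let $\mu_{a,\sigma}$ choose a uniform child $u$ of $\sigma$ and emit $(a[u],1)$ or $(\bar a[u],0)$ with equal probability. Start at the empty word, and in each round sample from $\mu_{a,\sigma}$ and move to the chosen child. The risk of $h_a$ is always $0$. For $b\ne a$, at most one child has $b[u]\in\{a[u],\bar a[u]\}$, so
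$$|L_{\mu_{a,\sigma}}(f)-\tfrac12|\le\tfrac1{2m}\qquad\text{for every }f\subseteq h_b. \tag{1}$$
The drift is thus at most $1/m$.

Now let $a$ be uniform. The next example shows the bit $a_u\oplus(1-Y)$, and $a_u$ is independent of everything else that has been shown. Every learner therefore errs with probability $1/2$.

One may object that the process of Example 2 visibly moves down a tree, and that a slightly larger class $\mathcal F$ would detect the motion. Our third theorem hides the motion from every VC class.

**Theorem 3 (Finite VC dimension does not suffice).** For all integers $n,D\ge1$ and all $\Delta,\epsilon>0$, there is a class $\mathcal H$ of VC dimension at most $4$ on a finite domain such that
$$\mathcal E_n(\mathcal H,\mathcal F,\Delta)\ge\tfrac12-\epsilon$$
for every $\mathcal F$ of VC dimension at most $D$.

Moreover, a single class of VC dimension at most $4$ on a countable domain has $\mathcal E_n(\mathcal H,\mathcal F,\Delta)=1/2$ for all $n$, all $\Delta>0$, and all $\mathcal F$ of finite VC dimension. In each hard process, one fixed concept of $\mathcal H$ produces all the labels.

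**Corollary 4 (No bounded extremal embedding).** For every $D$, some finite class of VC dimension at most $4$ is contained in no extremal class of VC dimension at most $D$, even after enlarging the domain. In particular, the same holds for maximum classes.

*Proof.* Choose $n$ and $\Delta$ so that the bound of Theorem 1 in dimension $D$ is less than $1/4$. Take $\mathcal H$ from Theorem 3 with $\epsilon=1/4$. Suppose that $\mathcal F\supseteq\mathcal H$ is extremal of dimension at most $D$. By (E1), we may assume that it has the same domain. Then
$$\tfrac14\le\mathcal E_n(\mathcal H,\mathcal F,\Delta)\le\mathcal E_n(\mathcal F,\Delta)<\tfrac14,$$
a contradiction. ∎

The intersection closure of our class also has VC dimension at most $4$ (Lemma 11). The corollary therefore conflicts with the embedding of intersection-closed classes in extremal classes of dimension $11d$ that we understand Rubinstein and Rubinstein (2022) to assert. We use no result of that paper.

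### 3.1 Sample complexity and running time

By Theorem 1, excess risk $\epsilon$ is attainable from $O(d/\epsilon^2+d^2/\epsilon)$ examples whenever $\Delta\le c\min\{\epsilon^3/d,\epsilon^2/d^2\}$. By Theorem 2, both conditions are optimal over extremal classes for all $\epsilon$ below an absolute constant. We do not know whether halfspaces need the terms involving $d^2$.

Given the representatives, the running time is polynomial in $w$ and in the list size, which is at most $(w/d+1)^d$. We make no claim of efficiency when $d$ grows.

## Appendix A. Proofs

The plan is as follows. For Theorem 1, we show that the list contains a nearly optimal classifier and that elimination loses little. For Theorem 2, we prune the tree of Example 2 and complete its class to an extremal one. For Theorem 3, we glue together many copies of the tree so that each VC class is blind to the motion in some copy.

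### A.1 Proof of Theorem 1

Let $t_0$ be the first round of the window, and put $t_i=t_0+ik$.

**Proposition 5 (Quality of the list).** The list built in Step 1 satisfies
$$\mathbb E\min_{g\in\mathcal G}L_{t_d}(g)\le\mathbb E\inf_{h\in\mathcal H}L_{t_0}(h)+8d/k+17dk\Delta .$$

The geometry of the class enters only through the next lemma.

**Lemma 6 (Adding a pin).** Let $\alpha$ be valid, $h\in\mathcal H_\alpha$, and $\epsilon>0$. Suppose that $L_P(r_\alpha)>L_P(h)+\epsilon$. Then there are $g,g'\in\mathcal H_\alpha$ with $L_P(g')-L_P(g)\ge\epsilon/2$ and the following property. Whenever $g(x)\ne g'(x)$, there are a valid extension $\alpha'=(\alpha,(x,b))$ and an $h'\in\mathcal H_{\alpha'}$ with $L_P(h')\le L_P(h)+\epsilon$.

*Proof for extremal classes.* By (E2) and (E3), there is a path $h=h_0,h_1,\dots,r_\alpha$ in $\mathcal H_\alpha$ that changes one point at each step. Let $h_j$ be its first member with risk above $L_P(h)+\epsilon$, and take $g=h_0$ and $g'=h_j$.

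If $g(x)\ne g'(x)$, then some step from $h_{s-1}$ to $h_s$ with $s\le j$ changes $x$. Both concepts lie in cubes with support $S$, so $h_{s-1}$ lies in a cube with support $S\cup\{x\}$. Take $h'=h_{s-1}$ and $b=h'(x)$.

*Proof for halfspaces.* By the VC uniform convergence theorem, there is a finitely supported $P'$ with $|L_{P'}-L_P|\le\epsilon/8$ on $\mathcal H_\emptyset$. We work inside $W^\perp$, which is nonzero because $h\ne r_\alpha$.

Each support point $z\notin W$ defines a *wall* $z^\perp\cap W^\perp$, and the walls cut $W^\perp$ into open cells. If the first vector of a member of $\mathcal H_\alpha$ lies in a cell, then the cell determines its labels on the support, and hence its $P'$-risk. Conversely, every member has the labels of some cell, namely that of $v_1+\eta v_2+\cdots$ for small $\eta$.

Join a point $\theta_0$ in the cell of $h$ to the cell of $r_\alpha$ by a segment that avoids the intersections of distinct walls. Let $v$ be its direction. The final cell has $P'$-risk above $\tau=L_{P'}(h)+3\epsilon/4$. Let $\theta^*$ be the point at which the segment first enters such a cell. With $B$ a basis of $W^\perp$, put
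$$g=\operatorname{lex}(\theta_0,v,B,e_i,\dots,e_1),\qquad g'=\operatorname{lex}(\theta^*,v,B,e_i,\dots,e_1).$$
Then $L_{P'}(g')-L_{P'}(g)>3\epsilon/4$, so $L_P(g')-L_P(g)\ge\epsilon/2$.

Suppose that $g(x)\ne g'(x)$. Then $x\notin W$, and $\langle\theta,x\rangle=0$ for some $\theta\in[\theta_0,\theta^*]$. This $\theta$ lies on at most one wall, and in the closure of a cell $K$ of $P'$-risk at most $\tau$. Let $B'$ be a basis of $x^\perp\cap W^\perp$. There are two cases.

- If $x^\perp$ meets $K$ at a point $\theta'$, take $h'=\operatorname{lex}(\theta',B',e_{i+1},\dots,e_1)$, with either value of $b$.
- Otherwise $x^\perp\cap W^\perp$ is the wall through $\theta$. Choose $b$ so that $e_{i+1}$ points into $K$, and take $h'=\operatorname{lex}(\theta,B',e_{i+1},\dots,e_1)$.

In both cases $h'$ has the labels of $K$. Hence $L_P(h')\le\tau+\epsilon/8\le L_P(h)+\epsilon$. ∎

*Proof of Proposition 5.* Consider only valid addresses whose $j$th point comes from batch $j$. Define
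$$V_i(L)=\min\Big\{\min_{|\alpha|\le i}L(r_\alpha),\ \min_{|\alpha|=i}\ \inf_{h\in\mathcal H_\alpha}L(h)\Big\},$$
where an empty minimum is infinite. We have $V_0(L)\le\inf_{\mathcal H}L$. An address of length $d$ has no valid extension, so Lemma 6 implies that its representative minimizes $L$ on $\mathcal H_\alpha$. Thus $V_d(L)=\min_{\mathcal G}L$.

Condition on the examples before round $t_i$. Write $L=L_{t_i}$, and fix $\epsilon>8k\Delta$. If some $r_\alpha$ with $|\alpha|\le i$ has risk at most $V_i(L)+2\epsilon$, then $V_{i+1}(L)\le V_i(L)+2\epsilon$.

Otherwise, choose $|\alpha|=i$ and $h\in\mathcal H_\alpha$ with $L(h)\le V_i(L)+\epsilon$, and apply Lemma 6. In every round $t$ of batch $i+1$,
$$P_t(g\ne g')\ge L_t(g')-L_t(g)\ge\epsilon/2-2k\Delta\ge\epsilon/4 .$$
A single example on which $g$ and $g'$ disagree again gives $V_{i+1}(L)\le V_i(L)+2\epsilon$. So this inequality fails with conditional probability at most $e^{-k\epsilon/4}$.

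Integrating the tail bounds the expectation of $V_{i+1}(L)-V_i(L)$ by $16k\Delta+8/k$. Replacing $L_{t_i}$ by $L_{t_{i+1}}$ costs at most $k\Delta$. Summing over $i$ proves the proposition. ∎

**Proposition 7 (Cost of elimination).** Step 2 leaves a single classifier $\hat h$. With $\mathcal G$ the list from Step 1,
$$\mathbb E L_{n+1}(\hat h)\le\mathbb E\min_{g\in\mathcal G}L_{t_d}(g)+C\big(\sqrt{d/w}+w\Delta\big).$$

*Proof.* Haussler (1995) shows that a $\rho$-separated subset of a class of VC dimension $d$ has at most $e(d+1)(2e/\rho)^d$ members. Hence the list $\mathcal G_i$ that enters stage $i<I$ satisfies $\log|\mathcal G_i|\le Cd2^i$. The same holds for $i=I$, because $|\mathcal G|\le(w/d+1)^d$. Since $\rho_0=1$, one classifier survives. Since $w\ge64d$, we have $n_i\ge w/2^{i+3}$.

Condition on the examples before stage $i$. For $g,g'\in\mathcal G_i$, let $\xi_t\in\{-1,0,1\}$ be the loss of $g'$ minus the loss of $g$ in round $t$. Its conditional mean is $\delta_t=L_t(g')-L_t(g)$. For $0<\lambda\le1/2$, we have $e^{-\lambda\xi_t-\lambda^2\xi_t^2}\le1-\lambda\xi_t$. Summing over the rounds of the stage, it follows that
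$$M_{g,g'}=\sum_t(\delta_t-\xi_t-\lambda\xi_t^2)\qquad\text{satisfies}\qquad\mathbb E e^{\lambda M_{g,g'}}\le1 .$$
By Jensen's inequality, $\mathbb E\max_{g,g'}M_{g,g'}\le2\lambda^{-1}\log|\mathcal G_i|$.

Let $g$ have the least risk at the start of the stage, and let $g'$ be the survivor of its group. Then $\sum\xi_t\le0$ and $\sum\xi_t^2\le2\rho_in_i$. The expected increase of the least risk on the list, from the start of the stage to its end, is therefore at most
$$2\lambda\rho_i+\frac{C4^id}{\lambda w}+2n_i\Delta .$$
With $\lambda=\min\{1/2,\ 2^i\sqrt{d/(w\rho_i)}\}$, this is at most
$$C\,2^i\sqrt{\rho_id/w}+C\,4^id/w+2n_i\Delta .$$
The series $\sum_i2^i\sqrt{\rho_i}$ converges, and $4^I\le4\log_2^2(w/d)\le C\sqrt{w/d}$. Unused rounds cost at most $w\Delta$. Summing over the stages proves the claim. ∎

Together, the two propositions bound the excess risk by $C(\sqrt{d/w}+d^2/w+w\Delta)$. For $w<64d$, any classifier meets this bound. Theorem 1 follows on taking
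$$w=\min\Big\{n,\ \big\lceil\max\{d^{1/3}\Delta^{-2/3},\ d\Delta^{-1/2}\}\big\rceil\Big\}. \qquad ∎$$

### A.2 Proof of Theorem 2

*Part (i).* We recall the standard argument. Let $X_t$ be uniform on $d$ shattered points. Label the $j$th point $1$ with probability $1/2+s_j\gamma_t$, where the $s_j$ are uniform signs and
$$\gamma_t=(\gamma-(n+1-t)\Delta)_+,\qquad\gamma=\tfrac14\min\big\{1,\max\{\sqrt{d/n},(d\Delta)^{1/3}\}\big\}.$$
For each fixed sign vector, the drift is at most $\Delta$. Here and below, we keep $P_t$ constant after round $n+1$.

Changing one sign changes the law of the sample by at most $16\gamma^2\min\{n,\gamma/\Delta\}/d\le1$ in relative entropy. By Pinsker's inequality, each sign is misjudged with probability at least $c$. The excess risk is therefore at least $c\gamma$.

*Part (ii).* For $d\le6$, part (i) applied to the full cube suffices. Otherwise put
$$\ell=d-1,\qquad N=\lfloor\ell^2/30\rfloor,\qquad m\ge\max\{\ell,3/\Delta\}.$$
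Call a word over $[m]$ *inner* if it has length less than $N$ and no weakly decreasing subsequence of length $\ell$. Let $\mathcal T$ consist of all one-letter extensions of inner words. We use the notation of Example 2 for this tree.

We complete the class along a fixed order of the coordinates, an idea related to that of Rubinstein and Rubinstein (2022). Fix a total order $\prec$ on $\mathcal T$ in which smaller last letters come first. For $S\subseteq\mathcal T$, write $S_{\succ u}=\{v\in S:v\succ u\}$. A *chain* is a set of nodes lying on one branch.

Say that $S$ *forces* $u$ if $S_{\succ u}$ contains a strict descendant of $u$ or is not a chain. Call $S$ *closed* if it contains every node that it forces. Writing $a[S]=\{a[u]:u\in S\}$, define
$$\mathcal H^*=\{a[S]:\ a\in\{0,1\}^{\mathcal T},\ S\text{ closed}\}.$$
Since $\mathcal T$ is closed, this class contains every $h_a$.

**Lemma 8 (The completion is extremal).** The class $\mathcal H^*$ is extremal and has VC dimension at most $\ell+1$.

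*Proof.* A shattered set is contained in a concept, so it has the form $a[J]$. Suppose that $J$ forces some $u\in J$. The points $a[J_{\succ u}]$ determine $a[u]$, since a descendant reveals more of $a$ than $u$ does, and two incomparable nodes reveal all of $a$. Every concept that contains $a[J_{\succ u}]$ then contains $a[u]$, which contradicts shattering. So $J$ forces none of its members.

List $J$ as $u_1\succ\dots\succ u_s$. Then $u_1,\dots,u_{s-1}$ form a chain of increasing depth whose last letters weakly decrease. Hence $s-1\le\ell$.

Let $F$ be the set of nodes forced by $J$, so that $F\cap J=\emptyset$. Take $u\notin F$. Then $J_{\succ u}$ is a chain with no strict descendant of $u$, and each member of $F_{\succ u}$ is an ancestor of a node of this chain. So $F\cup J$ does not force $u$ either. It follows that $F\cup J'$ is closed for every $J'\subseteq J$. Thus $a[J]$ supports a cube. ∎

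**Lemma 9 (The completion sees little drift).** For $f\in\mathcal H^*$ and inner words $\sigma,\sigma'$,
$$|L_{\mu_{a,\sigma}}(f)-L_{\mu_{a,\sigma'}}(f)|\le\tfrac3{2m}.$$

*Proof.* If $f=b[S]$ with $b\ne a$, use (1). If $f=a[S]$, its risk is half the fraction of the children of $\sigma$ that lie outside $S$.

Let $u$ be the $\prec$-largest node for which $S_{\succ u}$ is not a chain, and let $r$ be its last letter. Then $S$ contains every $v\preceq u$, and the rest of $S$ is a chain together with at most one more node. If there is no such $u$, all of $S$ has the latter form, and we put $r=0$. In either case, every inner word has between $r-1$ and $r+2$ children in $S$. ∎

Add a point $x_0$ that all concepts label $0$. Put
$$\gamma=\min\big\{1,\max\{N/(4n),\sqrt{N\Delta/8}\}\big\},\qquad\gamma_t=(\gamma-(n+1-t)\Delta/2)_+ .$$
Start at the empty word. Round $t$ is *active* with probability $\gamma_t$. In an active round, sample from $\mu_{a,\sigma}$, and move to the chosen child if it is inner. In other rounds, emit $(x_0,0)$. The current word is determined by the observed past. By Lemma 9, the process is therefore $(\mathcal H^*,\Delta)$-slow for each fixed $a$.

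The expected number of active rounds up to $n$ is at most $\gamma\min\{n,2\gamma/\Delta\}\le N/4$. The probability that $N$ uniform letters contain a weakly decreasing subsequence of length $\ell$ is at most
$$\binom N\ell\binom{m+\ell-1}{\ell}m^{-\ell}\le\Big(\frac{2e^2N}{\ell^2}\Big)^\ell\le2^{-\ell}.$$
So with probability at least $1/2$, independently of $a$, the walk moves in every active round up to $n$.

Let $a$ be uniform. On this event, if round $n+1$ is active, its label is a fair coin given the learner's information, as in Example 2. Since $h_a$ has risk $0$, the excess risk is at least
$$\gamma/4\ge c\min\{1,\ d^2/n+d\sqrt\Delta\}.$$
The worse of $\mathcal H^*$ and the full cube on $d$ points proves part (ii). ∎

### A.3 Proof of Theorem 3

Let $\mathcal T$ be the full tree of Example 2, and let $R(\sigma)$ be the set of the $m$ children of $\sigma$. A uniform random branch is written $\sigma_0,\sigma_1,\dots,\sigma_{n+1}$, with $\sigma_0$ the empty word. A *bisection* of a $2m$-set is an ordered partition into two $m$-sets.

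**Proposition 10 (Gluing copies of the tree).** There are a finite set $U$ and a finite indexed family $\mathcal J$ of injections $\mathcal T\to U$, depending only on $n$ and $m$, with the following properties.

(a) The image of a three-element chain under one member of $\mathcal J$ is not contained in the image of any other member.

(b) Suppose that, for every $2m$-subset of $U$, at most a fraction $\eta$ of its bisections are declared *bad*. Then for some $\iota\in\mathcal J$, a uniform branch satisfies
$$\Pr\big[(\iota R(\sigma_{t-1}),\iota R(\sigma_t))\text{ is bad for some }1\le t\le n\big]\le n\eta .$$

*Proof.* We first obtain (b) by symmetry, using a valuation construction in the style of Hubička et al. (2022). We then arrange (a) by the partite method of Nešetřil and Rödl (1981).

*Step 1: A symmetric template.* Put $T=|\mathcal T|$. Let $U_0$ consist of the pairs $(i,\chi)$, where $i\in[T]$ is an *index* and $\chi$ assigns a bit to each three-element subset of $[T]$ containing $i$. Three elements with distinct indices form an *odd* triple if the bits that they assign to their set of indices have odd sum. A *cell* is a $2m$-subset of $U_0$ with distinct indices and no odd triple.

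Let $\mathcal J_0$ be the set of maps $\mathcal T\to U_0$ that use distinct indices and send a triple to an odd triple exactly when it is a chain. To sample a uniform member, choose a uniform bijection onto $[T]$. Then, independently for each triple, choose three uniform bits with the required parity.

For a fixed branch, $R(\sigma_{t-1})\cup R(\sigma_t)$ occupies two levels and so contains no three-element chain. Its image, as an ordered tuple, is uniform over all ordered cells. Indeed, the indices are uniform, and the bits of each triple inside the set are uniform with even sum. For any other triple, at most two of the three bits are seen, and these are independent and uniform. Consequently,
$$\text{given its union, }(\iota R(\sigma_{t-1}),\iota R(\sigma_t))\text{ is a uniform bisection of a cell.} \tag{2}$$

*Step 2: Amalgamation.* A *picture* is a finite set $V$ with a projection $p:V\to U_0$ and a family of injections $\iota:\mathcal T\to V$, such that $p\circ\iota\in\mathcal J_0$ and (a) holds. Let $V_0$ be a disjoint union of copies of $\mathcal T$, one projecting along each member of $\mathcal J_0$.

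List the cells as $K_1,\dots,K_s$. Given $V_{j-1}$, take one color for each set of bisections of $K_j$. By the product Ramsey theorem (see Erdős, 1964), there is an $M$ such that every coloring of $[M]^{K_j}$ with these colors is constant on a product of sets of size $|V_{j-1}|$.

To form $V_j$, begin with the *core* $K_j\times[M]$, projected onto $K_j$. For each projection-preserving injection of $p^{-1}(K_j)\subseteq V_{j-1}$ into the core, attach a copy of $V_{j-1}$ along that injection. All other vertices of the copy are new. The projection and the injections of $\mathcal T$ are inherited from the copies.

A three-element chain projects to an odd triple, which cannot lie in $K_j$. So one of its vertices is outside the core and belongs to only one copy of $V_{j-1}$. Property (a) for $V_j$ therefore follows from (a) for that copy. Let $(U,\mathcal J)$ be the final picture $V_s$.

*Step 3: Verification of (b).* A *transversal* over $K_j$ consists of one vertex over each element of $K_j$. Color it by the set of bisections of $K_j$ that lift to bad bisections.

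By the choice of $M$, the picture $V_s$ contains a copy of $V_{s-1}$ in which all transversals over $K_s$ have the same color. Repeat this inside that copy for $K_{s-1}$, and so on. We obtain a copy of $V_0$ in which, for every cell, all transversals have the same color. That color contains at most a fraction $\eta$ of the bisections.

Choose a uniform injection from this copy of $V_0$ and an independent uniform branch. By (2), each of the $n$ pairs is bad with probability at most $\eta$. A union bound and averaging give the required $\iota$. ∎

**The class.** We use replicated secret sharing (Ito et al., 1987). For $\nu=(\iota,v)\in\mathcal J\times\mathcal T$, let $\Pi_\nu$ be the image under $\iota$ of $v$ and its ancestors, and call $\iota(v)$ the *tip* of $\nu$. Fix an integer $q$. A parameter $a$ assigns a secret $a_\nu\in\{0,1\}^q$ to each $\nu$. For $u\in U$, put
$$c_a(u)=(a_\nu)_{\nu:\,u\notin\Pi_\nu},\qquad s_a(u)=\bigoplus_{\nu\text{ with tip }u}a_\nu .$$
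The domain consists of the triples $(u,c,z)$, where $c$ is a possible value of $c_a(u)$ and $z$ is a nonempty bit string of length at most $q$. The class $\mathcal H$ consists of the concepts
$$h_a=\{(u,c_a(u),z):\ u\in U,\ z\text{ is a prefix of }s_a(u)\}.$$

**Lemma 11 (Dimension bound).** There is no five-point set $A\subseteq h_a$ such that, for every $x\in A$, some concept meets $A$ in $A\setminus\{x\}$. In particular, $\mathcal H$ and its intersection closure have VC dimension at most $4$.

*Proof.* Suppose that $h_{b^x}\cap A=A\setminus\{x\}$ for each $x\in A$. If two points of $A$ had the same first coordinate, any concept containing the one with the longer string would contain the other. So we may identify $A$ with a five-element subset of $U$.

Each $b^x$ differs from $a$ at some $\nu$. For every such $\nu$ we have $A\setminus\{x\}\subseteq\Pi_\nu$, because $c_{b^x}$ and $c_a$ agree on $A\setminus\{x\}$. As $x$ varies, any two of these paths share at least three points. By (a), they all come from the same injection. Any two points of $A$ lie on one of these paths, so $A$ is a chain in that copy of the tree.

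Let $x$ be the highest point of this chain. Whenever $b^x_\nu\ne a_\nu$, the path $\Pi_\nu$ contains the lower points. It therefore contains $x$, and its tip is not $x$. Hence $c_{b^x}(x)=c_a(x)$ and $s_{b^x}(x)=s_a(x)$. This puts $x$ in $h_{b^x}$, a contradiction. ∎

**The process.** Fix $\mathcal F$ of VC dimension at most $D$, and fix $a$. For $R\subseteq U$, define a law $\mu_{a,R}$ as follows. Choose $u\in R$, $j\in[q]$, and $\beta\in\{0,1\}$ independently and uniformly. With $s=s_a(u)$, emit
$$X=(u,\ c_a(u),\ s_1\cdots s_{j-1}\beta),\qquad Y=\mathbf 1[\beta=s_j]=h_a(X).$$
Declare a bisection $(R,R')$ bad if
$$\max_{f\in\mathcal F}|L_{\mu_{a,R}}(f)-L_{\mu_{a,R'}}(f)|>\Delta .$$

For fixed $j$ and $\beta$, Sauer's lemma allows at most $(2m+1)^D$ loss vectors on a $2m$-subset of $U$. By Hoeffding's (1963) inequality for sampling without replacement, the largest difference of mean losses across a uniform bisection has expectation at most $C\sqrt{D\log(2m)/m}$. Averaging over $j$ and $\beta$ and applying Markov's inequality, we find that (b) applies with
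$$\eta=C\Delta^{-1}\sqrt{D\log(2m)/m}.$$
Let $\iota_a$ be the injection that it supplies.

Start at the empty word. In each round, sample from $\mu_{a,\iota_aR(\sigma)}$, and let $\sigma'$ be the child whose image was drawn. Move to $\sigma'$ unless $(\iota_aR(\sigma),\iota_aR(\sigma'))$ is bad, in which case stay. For fixed $a$, the current word is determined by the observed past, so the process is $(\mathcal F,\Delta)$-slow. With probability at least $1-n\eta$, it agrees through round $n+1$ with the *ideal* process that always moves.

It remains to show that the ideal process is unpredictable, although the choice of $\iota_a$ may leak information about $a$.

**Lemma 12 (Unpredictability).** Let $a$ be uniform. In the ideal process, the conditional entropy of $Y_{n+1}$ given $Z_1,\dots,Z_n,X_{n+1}$ is at least $1-q^{-1}\log_2|\mathcal J|$ bits.

*Proof.* The branch is independent of $a$. Condition on it and on the event $\iota_a=\iota$, whose probability we call $p_\iota$. Put $\nu=(\iota,\sigma_{n+1})$, and let $a_{-\nu}$ denote the other secrets.

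Every visited point lies in $\Pi_\nu$, and only the last is its tip. So the first $n$ examples and $c_a(\iota\sigma_{n+1})$ are functions of $a_{-\nu}$ and independent coins. The string $s=s_a(\iota\sigma_{n+1})$ is the sum of $a_\nu$ and a function of $a_{-\nu}$.

Under the conditioning, $a$ is uniform on a set of density $p_\iota$. By the chain rule,
$$\sum_{j=1}^qH(s_j\mid s_1,\dots,s_{j-1},a_{-\nu})=H(a_\nu\mid a_{-\nu})\ge q-\log_2(1/p_\iota).$$
In round $n+1$, the index $j$ is uniform, and the label is equivalent to $s_j$ given $\beta$. Its conditional entropy is thus at least $1-q^{-1}\log_2(1/p_\iota)$. Now average over $\iota$ and the branch. Removing the extra conditioning can only increase the entropy. ∎

Choose $m$ so that $n\eta\le\epsilon/2$. The family $\mathcal J$ does not depend on $q$. For large $q$, Lemma 12 and Fano's inequality therefore show that every learner errs on the ideal process with probability at least $1/2-\epsilon/2$.

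On the slow process, the learner then errs with probability at least $1/2-\epsilon$ on average over $a$, and hence for some $a$. The concept $h_a$ has risk $0$. Since $m$ and $q$ depend only on $n,D,\Delta,\epsilon$, this proves the first assertion of the theorem.

For the second assertion, take the disjoint union of these classes over all $n,m,q$, extending each concept by $0$. A shattered five-point set would lie in a single component and contradict Lemma 11. The union therefore has VC dimension at most $4$. For any $n$, $\Delta$, and $\mathcal F$ of finite VC dimension, it contains components with excess risk arbitrarily close to $1/2$. ∎
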